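# A Converse Convergence Theorem for the Explicit Extragradient Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The explicit Bregman extragradient algorithm is known to solve pseudomonotone problems. In this paper we ask which other problems it solves. We fix a Banach space that is not isomorphic to a Hilbert space, one strongly convex Bregman function, and a real analytic operator whose zero set is thin (for instance, empty or $\sigma$-compact). We prove that the iterates, for small stepsizes, approach the solutions of the variational inequality on every compact convex feasible set if and only if the operator is quasimonotone or integrable in the sense of Frobenius. For operators without zeros, quasimonotone is the same as pseudomonotone. In every other case, and for any prescribed bound on the stepsizes, there is a three-dimensional feasible set on which a relatively open set of starting points stays away from all solutions. This negative part also holds for smooth equilibrium bifunctions. Examples show that the dichotomy is false in Hilbert spaces and for $C^\infty$ operators.

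**Keywords** Bregman distance · Extragradient algorithm · Pseudomonotone operator · Frobenius integrability · Characterization of Hilbert spaces

**Mathematics Subject Classification** 47H05 · 47J20 · 46C15 · 65K15

## 1 Introduction

In what follows, $X$ is a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$, and $U\subset X$ is nonempty, open and convex. For $f:U\times U\to\mathbb R$ and a nonempty compact convex set $C\subset U$, we consider the equilibrium problem

$$\text{Find } x^*\in C\ \text{ such that }\ f(x^*,y)\ge 0,\quad \forall y\in C, \tag{1}$$

with solution set $EP(f,C)$. When $f(x,y)=\langle y-x,Ax\rangle$ for an operator $A:U\to X^*$, problem (1) is a variational inequality, and we write $VI(A,C)$ for its solution set.

Eskandani and Raeisi [7] solved (1) by a Bregman version of the extragradient method [14] that does not require knowledge of the Bregman–Lipschitz coefficients. Their structural assumption is that $f$ is pseudomonotone. This assumption passes to every smaller feasible set, so their algorithm succeeds on all of these sets at once. We ask for the converse: *if the algorithm succeeds on every feasible set, must the problem be pseudomonotone?* Gradients of nonconvex functions are an obvious exception, so the real question is whether there is any other.

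Many sufficient conditions beyond monotonicity are available. Dang and Lan [6] showed that a solution of the Minty inequality suffices for non-Euclidean extragradient methods; see also [11]. Pethick et al. [17] worked under a weak Minty condition. In the opposite direction, particular problems on which such methods fail are given in [8,17]. John [13] characterized generalized monotonicity through Minty inequalities on all convex subsets, without reference to an algorithm. The closest precedent that we know for a converse is the theory of $H$-stable matrices [4,16], where a linear system is required to be stable in *all* Euclidean metrics.

In this paper we show that, outside Hilbert spaces, *one* Bregman distance already forces a converse. Let $X$ be not isomorphic to a Hilbert space, let the Bregman function be strongly convex, and let $A$ be analytic with a thin zero set. Then the algorithm succeeds on all compact convex sets, for small stepsizes, exactly when $A$ is quasimonotone or integrable (Theorem 3). The main step is a local obstruction which needs only continuous differentiability and applies to all stepsizes below any given bound (Theorem 2). For an affine operator of infinite rank on $L^p$, $1<p<2$, the two classes reduce to monotone and symmetric linear parts (Corollary 1). For $p=2$ there are others (Example 1). Thus exponents $p<2$, which gave the fastest convergence in the first experiment of [7], can destroy convergence on nonmonotone problems that the Euclidean algorithm solves.

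## 2 Preliminaries and Lemmas

A *kernel* is a continuous, convex, Gâteaux differentiable function $g:X\to\mathbb R$ such that, for some $\sigma>0$,

$$D_g(y,x):=g(y)-g(x)-\langle y-x,\nabla g(x)\rangle\ge\frac\sigma2\|y-x\|^2,\quad\forall x,y\in U. \tag{2}$$

Strong convexity is also how the Bregman–Lipschitz-type condition is verified in [7, Sects. 5 and 6]. The map $\nabla g$ is locally bounded and norm-to-weak$^*$ continuous, and $g$ is of class $C^1$ on finite-dimensional affine subspaces.

We call $f$ *regular* if $f(x,x)=0$, each $f(x,\cdot)$ is convex and differentiable, and its derivative $G(x,y)\in X^*$ at $y$ is a $C^1$ map on $U\times U$. The *diagonal operator* of $f$ is $Ax=G(x,x)$. By convexity, $EP(f,C)=VI(A,C)$. On a compact convex set we have

$$f(x,y)+f(y,z)-f(x,z)\ge-L\|x-y\|\|y-z\|$$

for some $L$. Hence a regular bifunction satisfies there the assumptions (A2)–(A5) of [7], and only the pseudomonotonicity assumption (A1) has been dropped. For $x\in U$ put

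$$N_x=\ker Ax,\qquad \beta_x(v,w)=\langle v,A'(x)w\rangle,\qquad \rho_x(v,w)=\langle v,\partial_2G(x,x)w\rangle .$$

The form $\rho_x$ is symmetric and positive semidefinite.

Recall that $A$ is *quasimonotone* if $\langle y-x,Ax\rangle>0$ implies $\langle y-x,Ay\rangle\ge0$. It is *pseudomonotone* if the same conclusion follows from $\langle y-x,Ax\rangle\ge0$. A continuous quasimonotone operator on $U$ is pseudomonotone on every subset where it has no zero. To see this, replace $y$ by $y+\theta e$, where $\langle e,Ax\rangle>0$, and let $\theta\downarrow0$.

We call $A$ *integrable* if $\beta_x$ is symmetric on $N_x$ whenever $Ax\ne0$. Equivalently, the alternating form

$$\Omega_x(v_1,v_2,v_3)=\sum_{\rm cyclic}\langle v_1,Ax\rangle\big(\beta_x(v_2,v_3)-\beta_x(v_3,v_2)\big)$$

vanishes for every $x$. This is the Frobenius condition $A\wedge dA=0$, and it holds for scalar functions times gradients.

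A set $Z\subset U$ is *thin* if every polytope in $U$ has arbitrarily small translates that miss $Z$. In infinite dimension, $\sigma$-compact sets are thin by Baire's theorem. So are subsets of an affine subspace of infinite codimension.

**Lemma 1** *Let $X$ be not isomorphic to a Hilbert space, and let $Y$ be a closed subspace of finite codimension. If $\beta,\rho$ are bounded bilinear forms and $\rho$ is positive semidefinite, then*

$$\inf\{|\beta(w,w)|+\rho(w,w):\ w\in Y,\ \|w\|=1\}=0 .$$

*Proof* No bounded quadratic form has a positive infimum on the unit sphere of a closed subspace of finite codimension, since it would define an equivalent Hilbert norm there. Fix $\epsilon\in(0,1)$ and put $k=(\|\beta\|+1)/\epsilon$. Choose a unit vector $w_1\in Y$ with $(k\rho+\beta)(w_1,w_1)<\epsilon$, and a norming functional $\ell$ of $w_1$. Then choose a unit vector $w_2\in Y\cap\ker\ell$ with $(k\rho-\beta)(w_2,w_2)<\epsilon$.

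We have $\rho(w_i,w_i)\le\epsilon$, $\beta(w_1,w_1)<\epsilon$ and $\beta(w_2,w_2)>-\epsilon$. Hence some $w=(1-\theta)w_1+\theta w_2$, $\theta\in[0,1]$, satisfies $|\beta(w,w)|\le\epsilon$. By convexity $\rho(w,w)\le\epsilon$, and $\|w\|\ge\max\{1-\theta,2\theta-1\}\ge1/3$. So the infimum is at most $18\epsilon$. □

A $C^1$ convex function on a finite-dimensional space is called *twice differentiable* at a point if its gradient is differentiable there with a symmetric derivative. By Alexandrov's theorem this holds almost everywhere [18, Theorem 13.51].

**Lemma 2** *Let $h$ be convex and $C^1$ on $\mathbb R^m\times\mathbb R$. Suppose that $h(\cdot,0)$ is twice differentiable at $0$, and let $\tau$ be the trace of its Hessian. Then arbitrarily near the origin there are points where $h$ is twice differentiable and $\sum_{i\le m}\partial_i^2h\le\tau+1$.*

*Proof* Let $\Theta(a,s)$ be the outward flux of the gradient of $h(\cdot,s)$ through the boundary of $[-a,a]^m$. Then $\Theta(a,0)=(\tau+o(1))(2a)^m$ as $a\downarrow0$, and $\Theta$ is continuous in $s$. So, for small $a$, there is $s_0\in(0,a)$ such that $\Theta(a,s)<(\tau+1)(2a)^m$ for $|s|\le s_0$. The integral of the derivative of a nondecreasing function is at most its increment. By Fubini's theorem, the mean of $\sum_{i\le m}\partial_i^2h$ over $[-a,a]^m\times[-s_0,s_0]$ is therefore less than $\tau+1$. □

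The next lemma is essentially the criterion of Crouzeix and Ferland [5].

**Lemma 3** *Let $A$ be $C^1$ with a thin zero set. If $\beta_x$ is positive semidefinite on $N_x$ whenever $Ax\neq0$, then $A$ is quasimonotone.*

*Proof* Otherwise there is a segment $x_\theta=x+\theta v$, $\theta\in[0,1]$, such that $k(\theta)=\langle v,Ax_\theta\rangle$ satisfies $k(0)>0>k(1)$. After a small translation, $A$ has no zero on it. Let $\theta_0$ be the last zero of $k$, and take $e$ with $\langle e,Ax_{\theta_0}\rangle=1$. For $\theta$ slightly larger than $\theta_0$, the vector $v_\theta=v-k(\theta)e/\langle e,Ax_\theta\rangle$ lies in $N_{x_\theta}$. Thus

$$k'(\theta)=\beta_{x_\theta}(v_\theta,v_\theta)+O(|k(\theta)|)\ge c\,k(\theta)$$

for a constant $c$. So $e^{-c\theta}k(\theta)$ is nondecreasing there, which contradicts $k<0$ on $(\theta_0,1]$. □

**Theorem 1** (Haefliger [9]; see also [3, Chap. VI]) *Let $\alpha$ be a real analytic $1$-form without zeros on an open convex subset of $\mathbb R^m$, $m\ge3$, such that $\alpha\wedge d\alpha=0$. Then this set contains no smooth closed curve $\Gamma$ with $\alpha(\Gamma')<0$ everywhere.*

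## 3 Failure of Convergence

In this section, $X$ is not isomorphic to a Hilbert space, $g$ is a kernel and $f$ is regular. We first put the problem in a normal form near a suitable point, and then construct a feasible set whose solutions repel the iterates.

**Definition 1** A point $x\in U$ is an *obstruction* if $Ax\ne0$ and the restriction of $\beta_x$ to $N_x$ is neither symmetric nor positive semidefinite.

We use the matrix and the quadratic form

$$M=\begin{bmatrix}-2&2\\-2&1\end{bmatrix},\qquad V(u)=2u_1^2-3u_1u_2+2u_2^2 .$$

Writing $u^\perp=(-u_2,u_1)$, we have $\|M\|<4$ and

$$\tfrac12|u|^2\le V(u)\le\tfrac72|u|^2,\qquad |\nabla V(u)|\le7|u|,\qquad \nabla V(u)\cdot Mu=u^\perp\cdot Mu=-V(u). \tag{3}$$

**Lemma 4** *Suppose that there is an obstruction, and let $\epsilon_0>0$. Then there are $\bar x\in U$, independent vectors $e_1,e_2\in N_{\bar x}$, and a vector $e_3$ with $\langle e_3,A\bar x\rangle=1$, such that:*

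*(i) the restriction of $g$ to $\bar x+\operatorname{span}\{e_1,e_2,e_3\}$ is twice differentiable at $\bar x$, and its Hessian $H$ satisfies $H(e_i,e_j)=\delta_{ij}$ for $i,j\le2$;*

*(ii) the matrices $B=(\beta_{\bar x}(e_i,e_j))_{i,j\le2}$ and $R=(\rho_{\bar x}(e_i,e_j))_{i,j\le 2}$ have norm at most $\epsilon_0$;*

*(iii) for some $\gamma>0$, the matrix $Q=\gamma M-B$ is diagonal and positive definite, and $\|Q\|\le2\epsilon_0$.*

*Proof* Let $x$ be an obstruction. The set $\{v\in N_x:\beta_x(v,v)<0\}$ is nonempty and open in $N_x$. Hence it is not contained in the radical of the skew part of $\beta_x|_{N_x}$. After scaling, we obtain $e_1,e_2\in N_x$ and a number $m$ such that

$$\beta_x(e_1,e_1)<-1,\quad |\beta_x(e_1,e_2)-\beta_x(e_2,e_1)|>1,\quad |\beta_x(e_i,e_j)|<m,\quad |\rho_x(e_i,e_j)|<m \tag{4}$$

for $i,j\le2$. Fix $e_3$ with $\langle e_3,Ax\rangle\neq0$. Two operations preserve (4), with the same $m$.

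*Moving.* Replace $x$ by a sufficiently close point $x'$. Replace $e_i$ by $e_i-\langle e_i,Ax'\rangle e_3/\langle e_3,Ax'\rangle\in N_{x'}$ for $i=1,2$.

*Lengthening.* Replace one vector $e_i$ by $e_i+w$, where $w\in N_x$ satisfies $\beta_x(w,e_j)=\beta_x(e_j,w)=\rho_x(w,e_j)=0$ for $j=1,2$. By Lemma 1, $w$ can have any prescribed norm and can lie in any prescribed closed subspace of finite codimension, while $\beta_x(w,w)$ and $\rho_x(w,w)$ are arbitrarily small.

Fix $l_1$ with $25m/(\sigma l_1^2)\le\epsilon_0$, and lengthen $e_1$ so that $\|e_1\|>l_1$. Put $E=\operatorname{span}\{e_1,e_2,e_3\}$. By Alexandrov's theorem, we can move $x$ within $x+E$ to a point where $g|_{x+E}$ is twice differentiable, keeping $\|e_1\|>l_1$.

Next let $l_2\ge l_1$ be large. Lengthen $e_2$ by a vector $w\notin E$ of norm $l_2$ in the kernel of a norming functional of $e_1$. Then $\|\xi_1e_1+\xi_2w\|$ is at least $l_1|\xi_1|$ and at least $l_2|\xi_2|/2$. For large $l_2$, the new vectors therefore satisfy $\|\xi_1e_1+\xi_2e_2\|\ge(l_1|\xi_1|+l_2|\xi_2|)/4$.

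Finally, use Lemma 2 to move within $x+E+\mathbb Rw$ to a point $\bar x$ where the restriction of $g$ has a Hessian $H$, and where

$$H(e_1,e_1)\le h_0,\qquad \|\xi_1e_1+\xi_2e_2\|\ge\tfrac15(l_1|\xi_1|+l_2|\xi_2|)\quad\forall\xi\in\mathbb R^2. \tag{5}$$

Here $h_0$ does not depend on $l_2$. Indeed, the corrected vector $e_1$ stays in $E$, and Lemma 2 bounds the trace of $H|_E$ by a number fixed before $w$ was chosen.

By (2), $H(v,v)\ge\sigma\|v\|^2$. Hence (5) gives

$$\Delta:=\det(H(e_i,e_j))_{i,j\le2}\ge(\sigma l_1l_2/25)^2 .$$

Now pass to an $H$-orthonormal basis of $\operatorname{span}\{e_1,e_2\}$ in which

$$B=\begin{bmatrix}\nu_1&\omega\\-\omega&\nu_2\end{bmatrix},\qquad \nu_1\le\nu_2,\quad\omega>0 .$$

From (4) and (5) we get $\|B\|,\|R\|\le25m/(\sigma l_1^2)\le\epsilon_0$, and

$$\nu_1\le-\frac1{h_0},\qquad \frac1{2\sqrt\Delta}<\omega<\frac m{\sqrt\Delta},\qquad |\nu_1\nu_2|\le\frac{2m^2}\Delta .$$

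As $l_2\to\infty$ we have $\Delta\to\infty$, so eventually $\nu_1<-\omega$ and $\nu_2<\omega/2$. With $\gamma=\omega/2$, the matrix $Q=\operatorname{diag}(-\omega-\nu_1,\ \omega/2-\nu_2)$ satisfies (iii). It remains only to normalize $e_3$. □

We now recall the method of [7].

**Algorithm 1** (Explicit extragradient algorithm)

**Initialization.** Take $x_0\in C$, $\lambda_0>0$ and $\mu\in(0,1)$.

**Iterative steps.** Given $x_n$ and $\lambda_n$, compute

$$y_n=\operatorname*{argmin}_{v\in C}\{\lambda_nf(x_n,v)+D_g(v,x_n)\},\qquad x_{n+1}=\operatorname*{argmin}_{v\in C}\{\lambda_nf(y_n,v)+D_g(v,x_n)\},$$

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\,(D_g(y_n,x_n)+D_g(x_{n+1},y_n))}{[f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1})]_+}\Big\},$$

where a quotient with zero denominator is $+\infty$.

**Stopping criterion.** If $y_n=x_n$, then $x_n$ is a solution, and we regard the sequence as constant from then on.

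**Theorem 2** *Let $X$ be not isomorphic to a Hilbert space, let $g$ be a kernel, and let $f$ be a regular bifunction with an obstruction. For every $\Lambda>0$ there are a three-dimensional compact convex set $C\subset U$, a nonempty relatively open set $O\subset C$ and a number $\eta>0$ such that Algorithm 1 satisfies*

$$\operatorname{dist}(x_n,EP(f,C))\ge\eta,\quad\forall n\ge0,$$

*for all $x_0\in O$, $\lambda_0\in(0,\Lambda]$ and $\mu\in(0,1)$. The same holds with arbitrary stepsizes $\lambda_n\in(0,\Lambda]$.*

*Proof* Apply Lemma 4 with $\epsilon_0=10^{-3}\min\{1,1/\Lambda\}$. Put

$$\sigma_0=\sigma\min_{|u|=1}\operatorname{dist}(u_1e_1+u_2e_2,\mathbb Re_3)^2,\qquad\kappa=\frac9{2\sigma_0},\qquad T=1+\kappa\Lambda,$$

$$\psi(u)=\tfrac12u\cdot Qu,\qquad K=\{(u,t)\in\mathbb R^2\times\mathbb R:\ |u|\le1,\ \psi(u)\le t\le T\}.$$

Note that $0\le\psi(u)\le\epsilon_0$ for $|u|\le1$. For small $\delta>0$, let $C$ be the image of $K$ under

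$$(u,t)\mapsto\bar x+\delta u_1e_1+\delta u_2e_2+\delta^2te_3 .$$

We identify $C$ with $K$ and set $O=\{(u,t)\in K:|u|>1/2,\ t<2\epsilon_0\}$.

We represent a functional $a\in X^*$ by $(\delta^{-1}\langle e_1,a\rangle,\delta^{-1}\langle e_2,a\rangle;\langle e_3,a\rangle)\in\mathbb R^2\times\mathbb R$. Pairings with differences of points of $C$ then equal $\delta^2$ times the Euclidean ones. For $x=(u,t)$ and $x'=(u',t')$ in $C$, let $(b;c)$ represent $G(x,x')$, and let $(p;s)$ represent $\nabla g(x)-\nabla g(\bar x)$. By differentiability at $\bar x$, there is $\epsilon=\epsilon(\delta)\to0$ such that

$$|b-(B-R)u-Ru'|\le\epsilon,\qquad|c-1|\le\epsilon,\qquad|p-u|\le\epsilon,\qquad|s|\le\epsilon. \tag{6}$$

Below, $\delta$ is sufficiently small. In particular, $|b|\le 3\epsilon_0+\epsilon\le1$ and $1/2\le c\le2$. The constants in $O(\cdot)$ do not depend on $\delta$, $n$, $x_0$ or the stepsizes.

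*Step 1: the solutions.* Let $(u,t)$ be a solution. Since $c>0$, we have $t=\psi(u)$. Rotating $u$ and keeping $t=\psi(u)$ gives a curve in $K$, so $(b+cQu)\cdot u^\perp=0$. By (6), $b+cQu=\gamma Mu+O(\epsilon)$. Then (3) gives $|u|=O(\epsilon)$.

*Step 2: a single subproblem.* Let $(u,t)=x_n$ and $\lambda=\lambda_n$. Let $(u^+,t^+)$ be either $y_n$ or $x_{n+1}$, and let $(b;c)$ represent $G(x_n,y_n)$ or $G(y_n,x_{n+1})$, respectively. Denote increments from $(u,t)$ to $(u^+,t^+)$ by $\Delta$. The optimality condition reads

$$(\lambda b+\Delta p)\cdot(v-u^+)+(\lambda c+\Delta s)(\tau-t^+)\ge0,\quad\forall(v,\tau)\in K. \tag{7}$$

Taking $(v,\tau)=(u,t)$ and using (2), we obtain

$$\sigma_0|\Delta u|^2\le\Delta p\cdot\Delta u+\Delta s\,\Delta t\le-\lambda(b\cdot\Delta u+c\,\Delta t). \tag{8}$$

Hence $c(\Delta t+|\Delta u|)\le3|\Delta u|-\sigma_0|\Delta u|^2/\lambda\le9\lambda/(4\sigma_0)$, and so

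$$\Delta t+|\Delta u|\le\kappa\lambda. \tag{9}$$

*Step 3: the top of $K$ is never reached.* Write $x_n=(u_n,t_n)$, and let $x_0\in O$. If $t_{n+1}>\psi(u_{n+1})$, then (7) gives $\Delta s\le-\lambda c\le-\lambda/2$. By (9), $t+2\kappa s$ does not increase in such a step. Otherwise $t_{n+1}\le\epsilon_0$. By induction,

$$t_n\le2\epsilon_0+4\kappa\epsilon\le3\epsilon_0,\quad\forall n .$$

Now (9) shows that $t^+<T$ in both subproblems. Moreover, the middle term of (8) equals $|\Delta u|^2+O(\epsilon)$, and $t^+\ge0$. Therefore

$$|\Delta u|^2\le\Lambda(2|b|+2t_n)+O(\epsilon)\le12\Lambda\epsilon_0+O(\epsilon)<\tfrac1{16}. \tag{10}$$

*Step 4: the motion near the axis.* Suppose that $|u_n|\le1/2$. Then $|u^+|<1$ in both subproblems. For any $v\in\mathbb R^2$, the curve

$$\theta\mapsto\big(u^++\theta v,\ t^++\psi(u^++\theta v)-\psi(u^+)\big)$$

stays in $K$ for small $|\theta|$. So (7) gives $\lambda b+\Delta p+(\lambda c+\Delta s)Qu^+=0$. For the variable $\pi=p+sQu=u+O(\epsilon)$, this means that

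$$\Delta\pi=-\lambda(b+cQu^+)+sQ\Delta u=-\lambda(b+Qu^+)+O\big(\epsilon(\lambda+|\Delta u|)\big). \tag{11}$$

Let $d_1$ and $d_2$ be the values of $\Delta u$ for $y_n$ and $x_{n+1}$. By (6), up to $O(\epsilon)$, the vector $b+Qu^+$ in the two subproblems equals

$$\gamma Mu_n+(R+Q)d_1\qquad\text{and}\qquad\gamma Mu_n+(B-R)d_1+(R+Q)d_2 .$$

Here $\|B-R\|\le2\epsilon_0$, $\|R+Q\|\le3\epsilon_0$ and $\Lambda\epsilon_0\le10^{-3}$. Since $\Delta u=\Delta\pi+O(\epsilon)$, (11) first gives $|d_i|\le2\Lambda\gamma|Mu_n|+O(\epsilon)$ for $i=1,2$. It follows that

$$|(B-R)d_1+(R+Q)d_2|\le\gamma|u_n|/25+O(\epsilon).$$

Substituting this back into (11), we get

$$\pi_{n+1}-\pi_n=-\lambda\gamma(M\pi_n+\zeta_n)+O\big(\epsilon(\lambda+|d_2|)\big),\qquad|\zeta_n|\le|\pi_n|/25 .$$

The convexity of $V$, together with (3) and (9), now yields a constant $c_1$ such that

$$V(\pi_{n+1})-V(\pi_n)\ge\frac{\lambda\gamma}5|\pi_n|^2-c_1\epsilon\big((1+\kappa)\lambda-(t_{n+1}-t_n)\big).$$

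Thus $W_n=V(\pi_n)-c_1\epsilon t_n$ satisfies

$$W_{n+1}-W_n\ge\lambda\Big(\frac\gamma5|\pi_n|^2-c_1(1+\kappa)\epsilon\Big)\qquad\text{whenever }|u_n|\le\tfrac12 . \tag{12}$$

*Step 5: conclusion.* We have $W_n=V(u_n)+O(\epsilon)$, and we claim that $W_n\ge1/40$ for all $n$. This holds for $n=0$. Assume that it holds for $n$.

If $|u_n|>1/2$, then $|u_{n+1}|>1/4$ by (10), and so $W_{n+1}\ge1/32-O(\epsilon)\ge1/40$. If $|u_n|\le1/2$, then $|\pi_n|^2\ge1/140-O(\epsilon)$ by (3), and (12) gives $W_{n+1}\ge W_n$.

This proves the claim. Consequently $|u_n|\ge1/14$ for all $n$, and Step 1 provides $\eta$. In particular, Algorithm 1 never stops, and its stepsizes remain in $(0,\lambda_0]$. □

## 4 The Converse Theorem

In this section, $f(x,y)=\langle y-x,Ax\rangle$ with $A$ of class $C^1$, and $r_n=\|x_n-y_n\|$.

**Definition 2** Algorithm 1 *solves $A$ on $C$* if, for every $\mu\in(0,1)$, there is $\bar\lambda>0$ such that $\operatorname{dist}(x_n,VI(A,C))\to0$ for all $x_0\in C$ and $\lambda_0\in(0,\bar\lambda]$.

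The following estimates are standard, and they hold in every Banach space.

**Lemma 5** *Let $g$ be a kernel, let $A$ be $L$-Lipschitz on $C$, and let $\lambda=\lambda_0\le\sigma\min\{\mu,1/4\}/L$. Then $\lambda_n=\lambda$ for all $n$, and*

$$\|x_{n+1}-y_n\|\le\lambda Lr_n/\sigma, \tag{13}$$

$$\lambda\langle x_{n+1}-x_n,Aw\rangle\le-\tfrac38\sigma r_n^2,\quad\forall w\in[x_n,x_{n+1}], \tag{14}$$

$$D_g(v,x_{n+1})\le D_g(v,x_n)-\tfrac12(1-\mu)\sigma r_n^2+\lambda\langle v-y_n,Ay_n\rangle,\quad\forall v\in C. \tag{15}$$

*If $r_n\to0$, then $\operatorname{dist}(x_n,VI(A,C))\to0$.*

*Proof* The denominator in the stepsize rule is at most $Lr_n\|x_{n+1}-y_n\|$. By (2), the quotient is at least $\mu\sigma/L$, so the stepsize is constant. Test the optimality condition for $y_n$ at $x_{n+1}$ and that for $x_{n+1}$ at $y_n$, and add them. This gives (13).

Put $d=\|x_{n+1}-x_n\|\ge3r_n/4$. The optimality of $x_{n+1}$ gives $\lambda\langle x_{n+1}-x_n,Ay_n\rangle\le-\sigma d^2$. Since $\|w-y_n\|\le r_n$, the left side of (14) is at most $-\sigma d(d-r_n/4)$, which proves (14).

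Inequality (15) follows from (2) and [7, inequality (11)], whose derivation uses only the optimality conditions, the stepsize rule and the three-point identity. For the last assertion, pass to the limit in the optimality condition for $y_n$ along any convergent subsequence of $\{x_n\}$. □

**Theorem 3** *Let $X$ be not isomorphic to a Hilbert space, and let $g$ be a kernel. Let $A:U\to X^*$ be real analytic with a thin zero set. Then the following are equivalent:*

*(i) Algorithm 1 solves $A$ on every nonempty compact convex set $C\subset U$.*

*(ii) There is $\Lambda>0$ with the following property. For every three-dimensional compact convex set $C\subset U$, there are $\lambda_0\le\Lambda$ and $\mu\in(0,1)$ such that $\liminf_n\operatorname{dist}(x_n,VI(A,C))=0$ for a dense set of points $x_0\in C$.*

*(iii) $A$ is quasimonotone or $A$ is integrable.*

*If $A$ has no zeros, then "quasimonotone" may be replaced by "pseudomonotone".*

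*Proof* Clearly (i) implies (ii).

Assume (ii), and suppose that $A$ is not integrable. By Theorem 2 there is no obstruction. For some fixed $v_1,v_2,v_3$, the analytic function $x\mapsto\Omega_x(v_1,v_2,v_3)$ is not identically zero, so it is nonzero on a dense subset of $U$. At each point of that subset, $Ax\ne0$ and $\beta_x$ is not symmetric on $N_x$. Hence $\beta_x$ is positive semidefinite on $N_x$ there. By continuity, correcting vectors as in the moving operation of Lemma 4, the same holds wherever $Ax\ne0$. Lemma 3 gives (iii).

Assume (iii), fix $C$, and take $\lambda_0$ as in Lemma 5. It suffices to show that $r_n\to0$.

*Case 1: $A$ is quasimonotone.* We first find a Minty solution (compare [1,13]). Let $P\subset C$ be a polytope. On arbitrarily small translates $P+v$, the operator $A$ has no zero and is therefore pseudomonotone. By the Hartman–Stampacchia theorem [10], each $VI(A,P+v)$ contains a point $x_v$. Then $\langle y-x_v,Ay\rangle\ge0$ for all $y\in P+v$. Letting $v\to0$ along a subsequence, we obtain a point of $P$ with the same property on $P$.

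The compact sets $\{x\in C:\langle y-x,Ay\rangle\ge0\}$, $y\in C$, thus have the finite intersection property. Taking $v$ in their intersection in (15), we get $\sum_n r_n^2<\infty$.

*Case 2: $A$ is integrable.* Call an oriented segment $[a,b]$ *descending* if $\langle b-a,Aw\rangle<0$ for all $w\in[a,b]$. This is an open condition on $(a,b)$. Closed descending curves are the Ville cycles of consumer theory [12].

Suppose that $r_n\not\to0$. Then the algorithm does not stop, and every $[x_n,x_{n+1}]$ is descending by (14). Choose a subsequence with $\inf_k r_{n_k}>0$, $x_{n_k}\to a$ and $x_{n_k+1}\to b$. By (14), $[a,b]$ is descending. So $[x_{n_l},x_{n_k+1}]$ is descending for large $k$ and $l\geq k+2$. Hence

$$x_{n_k+1},\ x_{n_k+2},\ \dots,\ x_{n_l},\ x_{n_k+1}$$

is a closed polygon with descending sides.

After a small translation, its sides are still descending and its convex hull $P$ contains no zero of $A$. By compactness, there is a finite-dimensional affine subspace containing $P$, of dimension at least three, on which $A$ induces a $1$-form $\alpha$ with no zero on $P$. The form $\alpha$ is analytic, satisfies $\alpha\wedge d\alpha=0$, and has no zero on a convex open neighborhood of $P$. Mollifying a periodic parametrization of the polygon gives a smooth closed curve $\Gamma$ in $P$ with $\alpha(\Gamma')<0$. This contradicts Theorem 1. □

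**Remark 1** The proof of (ii)$\Rightarrow$(iii) applies without change to any regular bifunction whose diagonal operator is analytic with a thin zero set. We do not claim the reverse implication for general bifunctions. Without analyticity, Theorem 2 still shows that, under (ii), $\beta_x|_{N_x}$ is symmetric or positive semidefinite at each point where $Ax\ne0$.

## 5 Application

Let $X$ be smooth and $2$-uniformly convex. Then $g=\frac12\|\cdot\|^2$ is a kernel; for $L^p$ with $1<p\le2$, see [2]. With this kernel, Algorithm 1 is the generalized projection method of [7, Algorithm 2], up to a constant factor in $\mu$. That factor affects neither Theorem 2 nor the constancy of small stepsizes. So our results apply to that method in every such space that is not isomorphic to a Hilbert space. For affine operators they take a simple form.

**Corollary 1** *Let $X$ be not isomorphic to a Hilbert space, let $U=X$, and let $g$ be a kernel. Let $Ax=Sx+q$, where $S:X\to X^*$ is bounded, linear and of infinite rank. Then Algorithm 1 solves $A$ on every nonempty compact convex set if and only if $S$ is monotone or symmetric.*

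*Proof* The zero set of $A$ is empty or has infinite codimension, so Theorem 3 applies. If $S$ is monotone, then $A$ is quasimonotone. If $S$ is symmetric, then $A$ is integrable.

Conversely, if $\langle v,Sv\rangle<0$, then $\theta\mapsto\langle v,A(\theta v)\rangle$ passes from positive to negative values, so $A$ is not quasimonotone. If $k(v,w)=\langle v,Sw\rangle-\langle w,Sv\rangle$ satisfies $k(v_1,v_2)=1$, then the identity $\Omega_x(\cdot,v_1,v_2)=0$ places $Ax$ in the span of $k(v_1,\cdot)$ and $k(v_2,\cdot)$. Since $S$ has infinite rank, this cannot hold for all $x$. So $A$ is not integrable. □

## 6 Examples

We give two examples showing that the assumptions on $X$ and on the analyticity of $A$ cannot be removed from Theorem 3. The first one rests on the contraction of areas, an idea due to Smith [19] and to Li and Muldowney [15] for differential equations.

**Example 1** Let $X$ be an infinite-dimensional Hilbert space, let $g=\frac12\|\cdot\|^2$, and let $e_1,e_2$ be orthonormal. With $\omega=1/100$, define

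$$Ax=2x-3\langle x,e_1\rangle e_1+\omega\big(\langle x,e_2\rangle e_1-\langle x,e_1\rangle e_2\big).$$

This operator is invertible, and it is neither monotone nor symmetric. By the proof of Corollary 1, it is neither quasimonotone nor integrable. We show that Algorithm 1 nevertheless solves $A$ on every compact convex set $C$.

Let $\lambda=\lambda_0\le\min\{\mu/3,1/30\}$. Since $\|A\|\le3$, Lemma 5 applies. Let $P_C$ be the metric projection, and put $\Phi=P_C(I-\lambda A)$. This map is $1.1$-Lipschitz, and $y_n=\Phi x_n$. For orthonormal $e,e'$ we have $\langle e,Ae\rangle+\langle e',Ae'\rangle\ge1$. Hence

$$\|e-\lambda Ae\|\,\|e'-\lambda Ae'\|\le1-\lambda+9\lambda^2\le\theta:=1-\lambda/2 .$$

As $P_C$ is nonexpansive, $\Phi$ multiplies the parametrized area of every Lipschitz surface by at most $\theta$.

For a closed Lipschitz curve $\Gamma$ in $C$, put $\mathcal I(\Gamma)=\oint_\Gamma\langle dx,Ax\rangle$. Only the skew part of $A$ contributes to this integral. Apply Stokes' formula to the image under $\Phi^k$ of the linear homotopy between two such curves. This gives

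$$|\mathcal I(\Phi^k\Gamma_1)-\mathcal I(\Phi^k\Gamma_0)|\le2\omega\theta^k\int\|\Gamma_1-\Gamma_0\|\max\{\|\Gamma_0'\|,\|\Gamma_1'\|\}\,dt. \tag{16}$$

Taking $\Gamma_0$ constant shows that $\mathcal I(\Phi^k\Gamma)\to0$ for every $\Gamma$.

Let $\Gamma$ be the polygon $x_0,\dots,x_N,x_0$, with each side traversed in unit time. Take $\Gamma_0(t)=\Gamma(t+1)$ and $\Gamma_1=\Phi\Gamma$. By (13),

$$\|x_{n+1}-y_n\|\le0.1r_n,\qquad\|x_{n+1}-x_n\|\le1.1r_n,\qquad r_{n+1}\le1.31r_n .$$

So, on $[n,n+1]$ with $n\le N-2$, we have $\|\Gamma_1-\Gamma_0\|\le3r_n$, and both speeds are at most $1.5r_n$. Put $\Sigma=\sum_{n<N}r_n^2$ and $D=\operatorname{diam}C$. The integral in (16) is then at most $4.5\Sigma+3D^2$. Summing (16) over $k\geq0$ gives $\lambda|\mathcal I(\Gamma)|\le4\omega(4.5\Sigma+3D^2)$. Together with (14), this yields

$$\tfrac38\Sigma\le\lambda D\max_{x\in C}\|Ax\|+0.18\,\Sigma+0.12\,D^2 .$$

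Thus $\sum_n r_n^2<\infty$, and Lemma 5 completes the argument.

For $1<p<2$, the same formula, with the first two unit vectors, defines a bounded operator $\ell^p\to(\ell^p)^*$. By Corollary 1, the algorithm with the kernel $\frac12\|\cdot\|_p^2$ fails on some compact convex set $C\subset\ell^p$. The Euclidean algorithm solves the same variational inequality on the same set.

Combining Example 1 with Corollary 1, we obtain the following characterization.

**Corollary 2** *An infinite-dimensional Banach space $X$ is isomorphic to a Hilbert space if and only if there are a kernel on $U=X$ and a bounded linear operator $X\to X^*$ of infinite rank, neither monotone nor symmetric, which Algorithm 1 solves on every nonempty compact convex set.*

**Example 2** Let $\dim X\ge3$, let $U=X$, and let $g$ be any kernel. Let $(u,t):X\to\mathbb R^2\times\mathbb R$ be a continuous linear surjection, and put $\epsilon=1/100$. Choose a smooth function $\chi$ supported in $\{|u|<1\}$, with $|\chi|,|\nabla\chi|\le\epsilon$, whose Hessian at $0$ has an eigenvalue less than $-1$. Choose a smooth field $k$ supported in $\{|u|>9\}$, with $|k|\le\epsilon$ and $\|k'\|\le1/2$, such that $k'$ is not everywhere symmetric. Define

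$$\langle v,Ax\rangle=a(u(x))\cdot u(v)+t(v),\qquad a(u)=u+\nabla\chi(u)+k(u).$$

Then $A$ is $C^\infty$ and has no zeros. The form $\beta_x|_{N_x}$ is the pullback of $a'(u(x))$ under a surjection. So $A$ is neither pseudomonotone nor integrable. We show that Algorithm 1 solves $A$ on every compact convex set $C$.

Let $x^*\in VI(A,C)$; such a point exists by [10], applied to the image of $C$ in $\mathbb R^3$. For $y\in C$, write $d=|u(y)-u(x^*)|$. If $|u(x^*)|\ge2$, then

$$\langle y-x^*,Ay\rangle\ge\langle y-x^*,Ay-Ax^*\rangle\ge\tfrac12d^2-|\nabla\chi(u(y))|\,d\ge0,$$

because $\nabla\chi(u(y))\ne0$ forces $d\ge1$. In this case (15) gives $r_n\to0$.

Now let $|u(x^*)|<2$. Put $\Psi=\frac12|u|^2+\chi(u)+t$, shifted by a constant so that $\Psi(x^*)=0$. Expanding the quadratic term at $x^*$ and at $y$, we find

$$\tfrac12d^2-\epsilon d-2\epsilon\le\Psi(y)\le\langle y-x^*,Ay\rangle+\tfrac12,\quad\forall y\in C .$$

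If $\langle y_n-x^*,Ay_n\rangle\ge0$ for all $n$, then (15) applies again. Otherwise $\Psi(y_n)<1/2$ for some $n$. All steps have length $O(\lambda)$, uniformly on $C$, so $\Psi(x_{n+1})\le1$ when $\lambda$ is small.

Whenever $\Psi(x_j)\le1$, we have $|u(x_j)|<4$. Hence $[x_j,x_{j+1}]$ lies in the region $|u|<9$, where $A=\nabla\Psi$. By (14),

$$\Psi(x_{j+1})\le\Psi(x_j)-\frac{3\sigma}{8\lambda}r_j^2 .$$

By induction this holds for all $j>n$. Therefore $r_j\to0$, and Lemma 5 applies.
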